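# Budgeted Training of Self-Learning Experts in Reactive Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each of $K$ self-learning experts has regret $n^\alpha$ after $n$ updates, and that only $M$ of them can be trained per round. For i.i.d. outcomes, Latypov et al. obtain overall regret $\tilde O(\sqrt{KT/M}+(K/M)^{1-\alpha}T^\alpha)$. We ask what the budget costs when the environment reacts to past play and each expert's guarantee holds on every sequence. Reactivity is harmless if $M=K$, and also if the experts do not learn. For learning experts under a budget, it changes the rate. Let $\alpha\in[1/2,1)$ and $M\le K/2$. If the manager only chooses whom to train and whose advice to deploy, the minimax regret is $T/(\log T)^{1-\alpha+o(1)}$. If it may also reset experts, the minimax regret is
$$\Theta\big((K/M)^{(1-\alpha)/2}\,T^{(1+\alpha)/2}\big).$$
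Thus $\sqrt n$-regret experts give $T^{3/4}$. Periodic resets attain this rate without knowledge of $\alpha$. The exponent of $T$ remains optimal when $M=K-1$, and when the environment sees only the deployed decisions.

## 1 Introduction

A trading platform maintains many candidate models and can retrain only a few of them in each round. Its counterparties watch the platform and adjust their behaviour. The choice of which models to train today therefore affects the data that arrive tomorrow.

Latypov et al. [1] formalize budgeted training and analyse it for i.i.d. outcomes. Many of their example experts, such as online gradient descent and Hedge, have guarantees on arbitrary sequences. One might expect a pool of such experts to inherit this robustness. However, an expert's guarantee covers only the rounds on which it was trained, and a reactive environment can make those rounds unrepresentative even when they are chosen at random. We determine how much of the guarantee survives.

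Let $N=MT/K$ be the number of updates per expert under an even split, and let $\varepsilon(n)$ be an expert's average regret after $n$ updates. The learning term in [1] is $T\varepsilon(N)$. Our contributions are the following.

- **A meta-algorithm with resets.** Erasing the experts' histories about $\sqrt N$ times gives a learning term $O(T\varepsilon(\sqrt N))$ in every reactive environment. The analysis needs neither convexity nor uniform convergence.
- **A matching lower bound.** The rate $T\varepsilon(\sqrt N)$ is optimal up to a universal constant. In the worst case, reactivity squares the number of updates needed for a given accuracy.
- **The necessity of resets.** Without resets, the optimal rate is $T\varepsilon(\log N)$ up to a doubly logarithmic factor. The lower bound applies in particular to the M-LCB algorithm of [1].
- **Extension to hidden schedules.** Concealing the training sets from the environment does not improve the dependence on $T$, for any fixed $M<K$.

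### 1.1 Related works

**Self-learning experts.** Our protocol comes from [1]. Singla et al. [2] study black-box learning experts against an oblivious adversary when only the deployed expert can learn. They obtain regret $O(T^{1/(2-\alpha)})$ by letting experts learn only on randomly chosen rounds. Ghari and Shen [3] train a budgeted subset of models on adversarial data, using convexity and importance-weighted gradients.

**Limited advice.** For finitely many fixed experts, label-efficient prediction [4] and prediction with limited advice [5] have $\sqrt T$ regret. We use their importance-weighted exponential weights to choose the deployed expert.

**Adversarial sampling.** Ben-Eliezer and Yogev [6] show that an adaptive stream can separate sampled points from unsampled ones, and our lower bounds build on this idea. Alon et al. [7] prove that samples remain representative exactly for set systems of finite Littlestone dimension. Attias et al. [8] use this to train a learner on a subsample. Online learnability does not imply such a uniform law [9], so this route is unavailable for general experts.

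**Techniques.** Our upper bound combines batching [10] with the use of restarts to follow a slowly changing comparator [11]. Here the batched learner exists only in the analysis, where it serves as the comparator. To construct the experts in the lower bounds, we convert mistake bounds to regret bounds using the subsequence experts of [9] and the chaining of [7]. Ashkezari and Ben-David [12] proved the corresponding sharp bound for multiclass classification. We include a proof of the version we need.

**Table 1.** Regret for $\alpha\in[1/2,1)$. The last two rows assume $M\le K/2$ and $N\ge\log^3K$.

| Reference | Experts | Environment | Regret |
|---|---|---|---|
| Limited advice [5] | fixed | adversarial | $\tilde O(\sqrt{KT/M})$ |
| M-LCB [1] | learning | i.i.d. | $\tilde O((K/M)^{1-\alpha}T^\alpha)$ |
| **This work, no resets** | learning | reactive | $T/(\log N)^{1-\alpha+o(1)}$ |
| **This work, resets** | learning | reactive | $\Theta((K/M)^{(1-\alpha)/2}T^{(1+\alpha)/2})$ |

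## 2 Problem Setup

Fix $K\ge2$, a budget $1\le M\le K$ and a known horizon $T$. Put $p=M/K$ and $N=pT$, and assume $N\ge16$. All maps are measurable and all implicit constants are universal.

### 2.1 Procedure protocol

The experts have disjoint decision sets $\mathbf U_1,\dots,\mathbf U_K$. An outcome is a tuple $\xi=(\xi_1,\dots,\xi_K)$, where $\xi_k$ is the datum on which expert $k$ would be trained. The components may coincide. A decision $u\in\mathbf U_k$ has loss $\ell(u,\xi)=\ell(u,\xi_k)\in[0,1]$. The loss of a distribution over decisions is its mean loss.

Expert $k$ is a map $\mathscr A_k$ from finite training histories to distributions on $\mathbf U_k$. Its *advice* $a_k^t$ is the value of this map on its history at round $t$. A *reset* empties the history.

> **Protocol.** For $t=1,\dots,T$:
> 1. The environment secretly chooses $\xi^t$, knowing $(S_\tau,u^\tau)_{\tau<t}$.
> 2. The procedure chooses a training set $S_t\subseteq[K]$ with $|S_t|\le M$ and a decision $u^t$. It incurs $\ell(u^t,\xi^t)$.
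> 3. For each $k\in S_t$, the datum $\xi_k^t$ is revealed and appended to the history of expert $k$.

We call such an environment *reactive*. It is *oblivious* if all outcomes are drawn before play begins.

The budget would be meaningless if the procedure could see everything and simulate the experts itself. We consider both ways of excluding this.

- A **black-box procedure** may see all past outcomes in full, but must select an advice $a_k^\tau$ with $\tau\le t$ and draw $u^t$ from it. It may or may not be allowed resets. M-LCB with the history-sampling wrapper is a black-box procedure without resets.
- A **limited-advice procedure** may play any decision and perform any computation, but sees only its own losses and the data revealed in step 3.

Our algorithm belongs to both classes. As in the protocol of [1], the deployed expert need not lie in $S_t$.

### 2.2 Regret

We compare with the best decision in hindsight:
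$$\mathrm{Reg}_k(T)=\sum_{t=1}^T\ell(u^t,\xi^t)-\inf_{u\in\mathbf U_k}\sum_{t=1}^T\ell(u,\xi^t),\qquad \mathrm{Reg}(T)=\max_k\mathrm{Reg}_k(T).$$

### 2.3 Self-learning experts

An *envelope* is a non-decreasing function $U$ on $[1,\infty)$ such that $U(1)=1$ and $\varepsilon(n)=U(n)/n$ is non-increasing. We set $U(0)=0$. Examples are $n^\alpha$ and $\min\{n,\beta n^\alpha\}$ with $\beta\ge1$. For $a,\lambda\ge1$ and integers $n\ge0$, every envelope satisfies
$$1/a\le\varepsilon(a)\le1,\qquad \varepsilon(a)\le\lambda\,\varepsilon(\lambda a),\qquad U(n)\le\varepsilon(a)(a+n).\tag{1}$$

**Assumption 1 (Anytime expert regret).** Expert $k$ has an envelope $U_k$ such that, for every data sequence $z_1,\dots,z_n$ and every $u\in\mathbf U_k$,
$$\sum_{i=1}^n\big[\ell(\mathscr A_k(z_1,\dots,z_{i-1}),z_i)-\ell(u,z_i)\big]\le U_k(n).$$

This is the online-optimization form of the expert guarantee in [1]. We write $\varepsilon_k(n)=U_k(n)/n$. If $M=K$, running Hedge on the advice gives expected regret $\max_kU_k(T)+O(\sqrt{T\log K})$ in every reactive environment.

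## 3 The M-Reset algorithm

The algorithm trains experts at random and deploys them by exponential weights. It does not use the envelopes.

> **Algorithm 1 (M-Reset).**
>
> **Input:** a number of blocks $J\le T$, training rates $0<p_1\le\dots\le p_J\le p$, and a set $\mathcal K\subseteq[K]$ of experts to reset.
>
> Split $[T]$ into consecutive blocks $B_1,\dots,B_J$ of length at most $b=\lceil T/J\rceil$. Put $\eta=\sqrt{p_1\log K/T}$.
>
> At the start of block $j$, reset every expert in $\mathcal K$. Then, for each $t\in B_j$:
> 1. Set $w_k^t\propto\exp(-\eta\sum_{\tau<t}\hat\ell_k^\tau)$. Draw $i_t\sim w^t$ and play $u^t\sim a_{i_t}^t$.
> 2. Independently, with probability $p_j/p$, let $S_t$ be a uniform $M$-subset of $[K]$. Otherwise let $S_t=\emptyset$.
> 3. Set $\omega_k^t=\mathbf 1\{k\in S_t\}/p_j$ and $\hat\ell_k^t=\omega_k^t\,\ell(a_k^t,\xi^t)$. Train the experts in $S_t$.

The reason for resetting is as follows. Random training rounds can misrepresent the best decision in hindsight, because that decision depends on the sampling. They do represent any comparator chosen before the sampling takes place. We show that such a comparator can be almost as good as the best decision in hindsight, provided it may change between blocks. Resets allow the expert to follow these changes.

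## 4 Regret bounds

Fix $\delta\in(0,1)$, and put $\Lambda=\log(4K/\delta)$ and $\Delta=\sqrt{T\Lambda/p_1}$.

**Lemma 1 (Predictable comparators).** Suppose $\Delta\le T$. For each $k$ and $t$, let $q_k^t$ be a distribution on $\mathbf U_k$ determined by $\xi^1,\dots,\xi^{t-1}$. With probability at least $1-\delta$, for all $k$, Algorithm 1 satisfies $\sum_t\omega_k^t\le4T$ and
$$\sum_t\big[\ell(u^t,\xi^t)-\ell(q_k^t,\xi^t)\big]\le W_k+9\Delta,\qquad W_k:=\sum_t\omega_k^t\big[\ell(a_k^t,\xi^t)-\ell(q_k^t,\xi^t)\big].$$

**Lemma 2 (Block comparator).** Under Assumption 1, there are distributions $q_{k,j}$ on $\mathbf U_k$, each determined by the outcomes before block $j$, such that for every outcome sequence
$$\sum_{j=1}^J\sum_{t\in B_j}\ell(q_{k,j},\xi^t)\le\inf_{u\in\mathbf U_k}\sum_{t=1}^T\ell(u,\xi^t)+2T\varepsilon_k(J).$$

**Theorem 1 (Convergence rates).** Under Assumption 1, each statement below holds with probability at least $1-\delta$. In (a) and (b), take $J=\lfloor\sqrt N\rfloor$ and $p_j=p$.

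(a) In a reactive environment, for all $k\in\mathcal K$,
$$\mathrm{Reg}_k(T)\le9T\varepsilon_k(\sqrt N)+9T\sqrt{\Lambda/N}.$$

(b) In an oblivious environment, for all $k\notin\mathcal K$,
$$\mathrm{Reg}_k(T)\le5T\varepsilon_k(N)+10T\sqrt{\Lambda/N}.$$

(c) Take $\mathcal K=\emptyset$, $R=\log N$, $J=\lceil\log N/(2\log R)\rceil$ and $p_j=pR^{j-J}$. In a reactive environment, for all $k$,
$$\mathrm{Reg}_k(T)=O\Big(T\varepsilon_k\Big(\frac{\log N}{\log\log N}\Big)+T\sqrt\Lambda\,N^{-1/4}\Big).$$

Part (b) is the standard subsampling argument, and it recovers the rate of [1]. Keeping two copies of each expert and resetting only one gives (a) and (b) together. This uses the same budget, with $K$ doubled.

The lower bounds concern envelopes that grow at least like $\sqrt n$.

**Definition 1.** An envelope $U$ is *slow* if $U(n)/\sqrt n$ is non-decreasing.

In Theorems 2–4, we fix $M<K$, $T$ and a slow envelope $U$. An *instance* consists of finite decision and outcome sets, a loss, experts satisfying Assumption 1 with $U_k=U$, and a reactive environment. The procedure may know the instance. The constant $c>0$ is universal.

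**Theorem 2 (Lower bound).** There is an instance on which every limited-advice procedure, and every black-box procedure with resets, satisfies
$$\mathbb E\,\mathrm{Reg}(T)\ge c\,(1-p)\,T\varepsilon(\sqrt N).$$

**Theorem 3 (Lower bound without resets).** There is an instance on which every black-box procedure without resets satisfies, almost surely,
$$\mathrm{Reg}(T)\ge c\,(1-p)^2\,T\varepsilon(\log N).$$

**Proof idea.** In Theorem 2, the data are rows of a random matrix, arranged in about $\sqrt N$ phases of about $\sqrt N$ rows. Each new row agrees in one entry with every row of its phase that the expert missed. It is independent of the rows of that phase that the expert saw. The procedure therefore cannot predict it, although a single decision fits all missed rows in hindsight. The main task is to make the same problem easy for an expert on every sequence. We do this by letting each datum carry the missed rows of all earlier phases, so that one datum per phase is enough to imitate the best decision. Appendix A gives the proofs.

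The algorithm does not depend on $\delta$, so Theorem 1 can be integrated to give bounds in expectation. This yields the minimax rates.

**Corollary 1.** Let $U(n)=n^\alpha$ with $\alpha\in[1/2,1)$, and suppose $M\le K/2$ and $N\ge\log^3K$. For black-box procedures with resets, and for limited-advice procedures, the minimax expected regret is
$$\Theta\big((K/M)^{(1-\alpha)/2}\,T^{(1+\alpha)/2}\big).$$
For black-box procedures without resets, it is $\Omega(T/(\log N)^{1-\alpha})$ and $O(T(\log\log N/\log N)^{1-\alpha})$.

### 4.1 Hidden training schedules

An operator may keep its training schedule private. However, using what an expert has learned discloses what it was trained on.

**Theorem 4 (Hidden schedule).** There is an instance whose environment observes only $u^1,\dots,u^{t-1}$ before choosing $\xi^t$, and on which every procedure covered by Theorem 2 satisfies
$$\mathbb E\,\mathrm{Reg}(T)\ge c\,\frac{(1-p)^2}{M}\,T\varepsilon(\sqrt T).$$

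For fixed $M<K$, this matches the dependence on $T$ in Theorem 1(a).

### 4.2 Comparison with existing results

With resets, the optimal rate is that of [1] with $\alpha$ replaced by $(1+\alpha)/2$. Without resets, no bound $O(T^{\theta})$ with $\theta<1$ is possible. In particular, the $\sqrt T$ guarantees for finite classes [4, 5], convex losses [3] and Littlestone classes [7, 8] rely on more than the existence of a $\sqrt n$-regret learner. Corollary 1 identifies what that hypothesis gives on its own.

## 5 Proofs

**Organization.** This section proves the upper bounds. Appendix A proves Theorems 2–4, using an auxiliary lemma from Appendix B.

*Proof of Lemma 1.* Let $X_t$ be martingale differences with $|X_t|\le1/p_1$ and conditional second moment at most $2/p_1$. Put $\lambda=\sqrt{p_1\Lambda/T}$, which is at most $p_1$ because $\Delta\le T$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ and Markov's inequality give
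$$\sum_tX_t\le2\lambda T/p_1+\Lambda/\lambda=3\Delta$$
with probability at least $1-e^{-\Lambda}$. Apply this to the $2K+2$ sequences
$$\omega_k^t-1,\qquad(\omega_k^t-1)\,\ell(q_k^t,\xi^t),\qquad\pm\big(\ell(u^t,\xi^t)-\langle w^t,\hat\ell^t\rangle\big).$$
Each is centred given the past and $\xi^t$, and each satisfies both moment conditions. All the resulting bounds hold with probability at least $1-\delta$. In particular, $\sum_t\omega_k^t\le4T$ and $\sum_t\langle w^t,\hat\ell^t\rangle\le4T$.

The standard exponential-weights inequality for losses in $[0,1/p_1]$ gives
$$\sum_t\langle w^t,\hat\ell^t\rangle-\sum_t\hat\ell_k^t\le\frac{\log K}{\eta}+\frac{\eta}{2p_1}\sum_t\langle w^t,\hat\ell^t\rangle\le3\Delta.$$
Therefore
$$\sum_t\ell(u^t,\xi^t)\le\sum_t\hat\ell_k^t+6\Delta=W_k+\sum_t\omega_k^t\ell(q_k^t,\xi^t)+6\Delta\le W_k+\sum_t\ell(q_k^t,\xi^t)+9\Delta.\qquad\square$$

*Proof of Lemma 2.* Fix the outcome sequence. Independently in each block, select at most one round, choosing each round with probability $1/b$. Let $G_j$ be the sequence of data $\xi_k^t$ selected before block $j$. Define $q_{k,j}=\mathbb E[\mathscr A_k(G_j)]$, where the expectation is over this selection only. This is a deterministic function of the outcomes before block $j$.

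Apply Assumption 1 to the whole selected sequence, which has length at most $J$. The selection in block $j$ is independent of $G_j$, so taking expectations gives, for every $u\in\mathbf U_k$,
$$\frac1b\sum_j\sum_{t\in B_j}\big[\ell(q_{k,j},\xi^t)-\ell(u,\xi^t)\big]\le U_k(J).$$
The claim follows from $b\le2T/J$. $\square$

*Proof of Theorem 1.* The bounds are trivial if $\Delta>T$. Otherwise we use Lemma 1. Fix $k$, and let $n_j$ be the number of updates of expert $k$ in block $j$. On the event of that lemma, $\sum_jn_j/p_j\le4T$.

In (a) and (c), take $q_k^t=q_{k,j}$ for $t\in B_j$. Lemmas 1 and 2 give
$$\mathrm{Reg}_k(T)\le2T\varepsilon_k(J)+W_k+9\Delta.\tag{2}$$

*Part (a).* The expert starts afresh in every block. Assumption 1, averaged over $u\sim q_{k,j}$, and (1) give
$$W_k\le\frac1p\sum_jU_k(n_j)\le\frac{\varepsilon_k(\sqrt N)}{p}\Big(J\sqrt N+\sum_jn_j\Big)\le5T\varepsilon_k(\sqrt N).$$
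Also $\varepsilon_k(J)\le2\varepsilon_k(\sqrt N)$ and $\Delta=T\sqrt{\Lambda/N}$. Substitute these into (2).

*Part (b).* Condition on the outcomes. Let $q_k^t$ be a fixed decision whose total loss is within $\Delta$ of the infimum. Then $W_k\le U_k(\sum_jn_j)/p\le5T\varepsilon_k(N)$, and Lemma 1 gives the claim.

*Part (c).* Put $a=p_1T\ge\sqrt N$ and $n_{<j}=\sum_{i<j}n_i$. Apply Assumption 1 to the first $n_{<j}+n_j$ updates, with comparator $q_{k,j}$. Each update before block $j$ contributes at least $-1$. The regret against $q_{k,j}$ on the updates of block $j$ is therefore at most
$$U_k(n_{<j}+n_j)+n_{<j}\le\varepsilon_k(a)(a+n_j)+2n_{<j}.$$
The rates grow by the factor $R\ge2$, so
$$\sum_j\frac a{p_j}\le2T,\qquad\sum_j\frac{n_{<j}}{p_j}=\sum_i\frac{n_i}{p_i}\sum_{j>i}R^{i-j}\le\frac{4T}{R-1}.$$
Hence $W_k\le6T\varepsilon_k(\sqrt N)+16T/R$.

Let $m=\log N/\log\log N$. Then $1\le m\le R\le\sqrt N$ and $m\le2J$. By (1), each of $\varepsilon_k(\sqrt N)$, $1/R$ and $\varepsilon_k(J)$ is $O(\varepsilon_k(m))$. Finally $\Delta\le T\sqrt\Lambda N^{-1/4}$, and (2) gives the claim. $\square$

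## 6 Limitations and Future Work

The lower bounds require slow envelopes, so we do not know whether Theorem 1(a) is optimal for $0<\alpha<1/2$. Three further gaps remain: the doubly logarithmic factor without resets, the dependence on $1-M/K$ near the full budget, and the dependence on $K$ and $M$ for hidden schedules.

The hard instances are large and depend on $T$. They rule out better general guarantees, but structured problems such as convex ones admit faster rates.

Assumption 1 gives a trained expert its full datum, and we do not treat bandit experts. Our regret is measured on the realized outcomes. Counterfactual, or policy, regret can be linear against unrestricted reactive environments even without a budget [10].

## A Lower Bounds

### A.1 Class of hard tasks

We first work with gains $g\in[0,1]$. Suppose that an expert has regret at most $c_1\sqrt{Dn}$ for the loss $1-g$, where $c_1\ge1$. We then use the rescaled loss
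$$\ell=\frac{\varepsilon(D)}{c_1}(1-g).\tag{3}$$
The expert's regret becomes at most $\varepsilon(D)\min\{n,\sqrt{Dn}\}\le U(n)$. For $n\le D$ this holds because $\varepsilon$ is non-increasing, and for $n\ge D$ because $U$ is slow. Thus Assumption 1 holds.

**Path games.** Let $\sim$ be a reflexive, symmetric relation on a finite set $V$. A *clique* is a possibly empty set of pairwise related elements. A *path* is a sequence $\pi=(\pi_1,\dots,\pi_h)$ of cliques, and its *depth* is $|\pi|=h\in\{0,\dots,d\}$.

Decisions and data are both pairs (path, element of $V$), and the depth of a pair is that of its path. There is also a *blank* datum. A decision $(\pi,v)$ *hits* a datum $(\sigma,w)$ if either

- $\sigma=\pi$ and $v\sim w$, or
- $\sigma$ is a proper prefix of $\pi$ and $w\in\pi_{|\sigma|+1}$.

Nothing hits the blank. The gain is $1$ for a hit and $0$ otherwise. We use two such games.

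- In the **token game**, $V=[T]$ and all pairs are related.
- In the **row game**, $V=[L]\times[Q]^L$, and $(i,x)\sim(l,y)$ if and only if $x_l=y_i$. We call $(i,x)$ a *row* with index $i$. The relation is the consistency condition for rows of a symmetric matrix.

**Lemma 3.** Both games have an expert with regret $O(\sqrt{Dn})$ on every sequence of every length $n$. Here $D=d+1$ for the token game and $D=d+L$ for the row game. The bound does not depend on $Q$.

*Proof.* We verify the hypothesis of Lemma 5 in Appendix B, using the following observation.

$(\ast)$ *If $u=(\pi,v)$ hits $z=(\sigma,w)$ and $|\sigma|<|\pi|$, then $z$, played as a decision, hits every datum of depth at most $|\sigma|$ that $u$ hits.*

At depth $|\sigma|$, such a datum has path $\sigma$, and its element lies with $w$ in the clique $\pi_{|\sigma|+1}$. At smaller depths, the relevant cliques of $\sigma$ and $\pi$ coincide. This proves $(\ast)$. In the token game, $(\ast)$ also holds when $|\sigma|=|\pi|$.

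For the token game, use the single rule that plays the last non-blank datum, or a fixed decision if there is none. Consider a sequence in which $u$ hits every datum and the rule misses every datum. By $(\ast)$, the depths strictly increase. The length is therefore at most $d+1$.

For the row game, use one rule for each pair $(h,l)\in\{0,\dots,d\}\times[L]$. There are at most $e^{d+L}$ such pairs. The rule acts as above until a datum of depth $h$ appears. Afterwards it plays $(\sigma,(l,y'))$, where $\sigma$ is the path of that datum. The vector $y'$ starts at $(1,\dots,1)$, and each depth-$h$ datum with row $(i,x)$ sets $y'_i=x_l$.

For $u=(\pi,(l,y))$, take the rule $(|\pi|,l)$, and again consider a sequence that $u$ always hits and the rule always misses. By $(\ast)$, at most $|\pi|$ data precede the first datum of depth $|\pi|$. After that datum the rule has path $\pi$, so it hits all shallower data that $u$ hits. Each depth-$|\pi|$ datum with index $i$ sets $y'_i=y_i$, so that index cannot be missed again. The length is at most $d+L$. $\square$

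### A.2 Construction of the environments

For Theorems 2 and 4, each expert has its own copy of the row game with $d=L$, and runs the algorithm of Lemma 3. Time is divided into *slots*, which are grouped into at most $L$ *phases* of $L$ slots. The last phase may be shorter.

For each copy, the environment keeps a path $\pi$ and a clique $C$, both initially empty. At the start of slot $i$ of a phase, it *prepares* the datum $(\pi,(i,x))$, where
$$x_l=\begin{cases}y_i&\text{if }C\text{ contains a row }(l,y),\\ \text{a fresh uniform element of }[Q]&\text{otherwise.}\end{cases}$$
The prepared row is related to every row in $C$, so adding it keeps $C$ a clique. At the end of a phase, $C$ is appended to $\pi$ and emptied. Any decision with the final path hits all data whose rows were appended in this way.

**Guesses.** Suppose that a decision $(\pi',v)$ is played in slot $i$, when the current depth is $h$. We associate with it a *guess* $(l,s)$ such that a hit requires $x_l=s$.

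- If $|\pi'|=h$ and $v=(l,y)$, the guess is $(l,y_i)$.
- Otherwise the guess is $(i,s)$, where $s$ is the common $i$-th entry of the rows with index $i$ in the clique $\pi'_{h+1}$. If there are no such rows, or if $|\pi'|<h$, take $s=1$.

The guess is *right* if $x_l=s$ for the row prepared in the decision's copy.

**Environment I (visible schedule).** Let $r=\max\{1,\lfloor1/(2p)\rfloor\}$. Use $\lfloor T/r\rfloor$ slots of $r$ rounds, followed by blanks. Since $r\ge1/(4p)$, there are at most $4N$ slots, and we take $L=\lceil2\sqrt N\rceil$.

Within a slot, copy $k$ emits its prepared datum up to and including the first round in which expert $k$ is trained. It emits blanks for the rest of the slot. If expert $k$ is not trained during the slot, the row is added to $C$.

**Environment II (hidden schedule).** Each slot is one round, and $L=\lceil\sqrt T\rceil$. In each round the environment tosses one coin, with heads probability $\gamma=(1-p)/(2M)$. On heads, all copies emit their prepared data. On tails, all copies emit blanks.

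After the round, if the guess $(l,s)$ of $u^t$ was right, the row with index $l$ is removed from that copy's $C$, if present. This happens on both heads and tails. Then, on heads, every copy adds its prepared row to $C$. This environment never uses $S_t$.

### A.3 Unseen entries cannot be guessed

Take all fresh entries from a table of independent uniform variables, indexed by copy, phase, slot and position. A variable is *exposed* once its phase has ended, or once the corresponding expert has been trained on a row containing it. A round is *lucky* if its guess is right and concerns a variable that was unexposed at the start of the round.

**Lemma 4.** In either environment, for every procedure covered by Theorem 2, the probability of a lucky round is at most $\Gamma T/Q$, where $\Gamma\ge1$ depends only on $K$ and $T$.

*Proof.* First consider a limited-advice procedure. Modify the game so that every guess of an unexposed variable is treated as wrong, causing neither a hit nor a removal. The two games agree up to the first lucky round.

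In the modified game, a guess of an exposed variable in a non-blank datum has $l\ne i$, because $x_i$ is fresh and that row has not yet been trained on. Such a decision has the current depth, so whether it hits is determined by exposed variables. By induction, the exposed values, the coins and the procedure's random seed determine all observations and actions. They also determine which table variables make up each row and which are exposed next. Conditional on this information, the unexposed variables remain independent and uniform. Each round is thus lucky with probability at most $1/Q$, which gives the bound $T/Q$.

Now consider a black-box procedure. A *plan* specifies in advance, for every round, the resets, the training set, and the index $(k,\tau)$ of the deployed advice. There are at most $\Gamma=(4^KKT)^T$ plans. Each plan is a limited-advice procedure, because advice depends only on training data.

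Run all plans with the same table, the same coins and the same seeds for drawing decisions from advice. The actual run coincides with the run of one of the plans. A union bound completes the proof. $\square$

Lemma 3 does not depend on $Q$, so we may make the probability $\rho$ of a lucky round as small as we wish.

### A.4 Proof of Theorem 2

Use Environment I. Each entry of a non-blank row is either fresh or copied from a row on which the expert was never trained. The row is withdrawn as soon as the expert is trained on it. All its entries are therefore unexposed, and every hit is lucky. The procedure's expected gain is at most $\rho T$.

At most $rM$ experts are trained in each slot. Hence some expert is untrained in at least a fraction $1-rp\ge(1-p)/2$ of the slots. A decision with that copy's final path hits in every round of those slots. Since $r\lfloor T/r\rfloor\ge T/2$, its gain is at least $(1-p)T/4$.

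Choose $Q$ so that $\rho\le(1-p)/8$. The expected regret in gains is then at least $(1-p)T/8$. Apply (3) with $D=2L\le5\sqrt N$. By (1), $\varepsilon(D)\ge\varepsilon(\sqrt N)/5$, which gives the claim. $\square$

### A.5 Proof of Theorem 3

Give each expert a copy of the token game, with
$$\gamma=\frac{1-p}{2},\qquad d=2+\Big\lfloor\frac{\log N}{\log(1+\gamma)}\Big\rfloor,\qquad D=d+1\le\frac{6\log N}{1-p}.$$
Add to each copy a decision $u_0$ that has gain $\gamma$ on every datum.

**The experts.** Combining $u_0$ with the expert of Lemma 3 by anytime Hedge gives regret $O(\sqrt{Dn})$ on the enlarged decision set. Our expert advises $u_0$ as long as $u_0$ has regret at most $1$ on every prefix of its history. At the first violation, its regret is at most $2$, and it starts the combined algorithm afresh. Its regret is thus $O(\sqrt{Dn})$ on every sequence.

**The environment.** Each copy has its own phases and a path $\pi$, initially empty. In round $t$ it emits $(\pi,t)$. A phase that begins after $n$ updates of the expert ends after $1+\lfloor\gamma n\rfloor$ further updates. The set of rounds in that phase on which the expert was *not* trained is then appended to $\pi$. After $d$ phases, the copy emits blanks.

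**The procedure gains $\gamma T$.** Suppose that a decision hits a training datum from some phase. Its path then extends the path used in that phase. The cliques for all earlier phases consist of untrained rounds, so the decision hits no training datum from an earlier phase.

Every decision therefore hits training data from at most one phase. On a history of length $n$, it has at most $1+\gamma n$ hits. Hence $u_0$ always has regret at most $1$, and every advice is $u_0$.

**The best decision gains at least $2\gamma T$.** Completing $d$ phases takes at least $(1+\gamma)^{d-1}>N$ updates. Some expert receives at most $N$ updates, so its copy never completes $d$ phases. Append the untrained rounds of its unfinished phase to its path. A decision with this path hits all untrained rounds, of which there are at least $T-N=2\gamma T$.

The regret in gains is at least $\gamma T$. Apply (3), noting that $\varepsilon(D)\ge(1-p)\varepsilon(\log N)/6$ by (1). $\square$

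### A.6 Proof of Theorem 4

Use Environment II. Let $G$ be the number of heads and $Y$ the number of right guesses. A hit requires both heads and a right guess. The current coin is independent of the decision and the prepared rows, so the procedure's expected gain is at most $\gamma\,\mathbb EY$.

Suppose that no round is lucky. Every right guess then concerns an entry copied from a row of $C$ on which the expert was trained, and it removes that row. There are at most $MG$ such rows in total, so $Y\le MG$. Moreover, no untrained row is ever removed. Some expert is trained on at most $pG$ of its $G$ emitted rows, so a decision with its final path gains at least $(1-p)G$.

Since $\mathbb EG=\gamma T$, the expected regret in gains is at least
$$(1-p)\gamma T-\gamma^2MT-2\rho T=\frac{(1-p)^2}{4M}T-2\rho T.$$
Choose $Q$ so that $\rho\le(1-p)^2/(16M)$, and apply (3) with $D=2L\le3\sqrt T$. $\square$

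## B Auxiliary results

Consider a game with finitely many decisions and data, gains $g\in\{0,1\}$, and a blank datum. We use the following form of minimax duality [13]. The optimal worst-case regret at horizon $n$ equals the supremum, over all laws of $(z_1,\dots,z_n)$, of $\mathbb E\mathcal R$, where
$$\mathcal R=\max_u\sum_{t=1}^ng(u,z_t)-\sum_{t=1}^n\max_v\mathbb E_{t-1}\,g(v,z_t)$$
and $\mathbb E_{t-1}$ conditions on $z_1,\dots,z_{t-1}$. A *rule* is a map from finite data sequences to decisions.

**Lemma 5 (From misses to regret).** Let $D\ge1$ be an integer and let $\Phi$ be a family of at most $e^D$ rules. Suppose that each decision $u$ has a rule $\phi_u\in\Phi$ with the following property: every sequence satisfying
$$g(u,z_i)=1\quad\text{and}\quad g(\phi_u(z_1,\dots,z_{i-1}),z_i)=0\quad\text{for all }i$$
has length at most $D$. Then some expert has regret $O(\sqrt{Dn})$ on every sequence of every length $n$.

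*Proof.* It suffices to treat a fixed $n$. The doubling trick then gives all lengths, since an unfinished segment can be padded with blanks. The claim is trivial for $n<D$, so assume $n\ge D$ and fix a law with $\mathbb E\mathcal R\ge0$. Let $u^\star$ attain the first maximum in $\mathcal R$, and let $H$ be the set of rounds that it hits.

**Step 1: Predictors.** A predictor $f=(\phi,I)$, with $\phi\in\Phi$ and $I\subseteq[n]$, plays $f_t=\phi((z_s)_{s\in I,\,s<t})$. Let $F(f)$ be the set of rounds that it hits, and put
$$X(f)=\sum_t\big[g(f_t,z_t)-\mathbb E_{t-1}g(f_t,z_t)\big].$$
For every $f$ we have $\mathcal R\le|H|-|F(f)|+X(f)$, that is,
$$\mathcal R+|F(f)\setminus H|\le|H\setminus F(f)|+X(f).\tag{4}$$

Let $m=\lfloor\frac12\log_2(n/D)\rfloor$. For $0\le j\le m$, let $A_j$ contain each round independently with probability $\theta_j=2^jD/n\le1$, independently of the data. Let $\mathcal F_j$ consist of the predictors with $I\subseteq A_j$ and $|I|\le D$. Then
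$$\mathbb E|\mathcal F_j|\le e^D\sum_{s\le D}\frac{(2^jD)^s}{s!}\le e^{(j+2)D}.\tag{5}$$

**Step 2: Approximating $H$.** Define $f^j=(\phi_{u^\star},I)$ by scanning the rounds in order and adding $t$ to $I$ whenever $t\in H\cap A_j$ and the current prediction misses. The hypothesis gives $|I|\le D$, so $f^j\in\mathcal F_j$. Write $F_j=F(f^j)$.

Given the data, the event $t\in H\setminus F_j$ is independent of the event $t\in A_j$. Hence $\theta_j\,\mathbb E|H\setminus F_j|=\mathbb E|I|\le D$, and so $\mathbb E|H\setminus F_j|\le n2^{-j}$.

Conditional on $A_j$, apply the Azuma–Hoeffding bound for the maximum of $X(f)$ over $\mathcal F_j$. Jensen's inequality and (5) then give
$$\mathbb EX(f^j)\le\sqrt{(j+2)Dn}\le\sqrt{j+2}\;n2^{-j}.$$
Using (4) and $\mathbb E\mathcal R\ge0$, we obtain $\mathbb E|F_j\triangle H|\le(j+4)n2^{-j}$. Consequently, for $j\ge1$,
$$\mathbb E|F_j\triangle F_{j-1}|\le3(j+4)n2^{-j}.$$

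**Step 3: Chaining.** For fixed predictors $f,f'$ and $0<\lambda\le1/2$, the inequality $e^{x-x^2}\le1+x$ for $|x|\le1/2$, applied round by round, gives
$$\mathbb E\exp\Big(\lambda\big(X(f)-X(f')\big)-\lambda^2|F(f)\triangle F(f')|\Big)\le1.$$
Condition on $A_j$ and $A_{j-1}$, and sum over $\mathcal F_j\times\mathcal F_{j-1}$. Jensen's inequality and (5) yield
$$\mathbb E\big[X(f^j)-X(f^{j-1})\big]\le\lambda\,\mathbb E|F_j\triangle F_{j-1}|+\frac{2(j+2)D}{\lambda}.$$
With $\lambda=\sqrt{\theta_j}/2$, the right side is at most $6(j+4)2^{-j/2}\sqrt{Dn}$. Finally, apply (4) to $f^m$:
$$\mathbb E\mathcal R\le n2^{-m}+\mathbb EX(f^0)+\sum_{j=1}^m6(j+4)2^{-j/2}\sqrt{Dn}=O(\sqrt{Dn}).\qquad\square$$
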